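# Urn processes that almost surely avoid the typical limits of their mean dynamics

Claude

*Autonomous unpublished manuscript*

*Abstract.* An urn process is usually studied through its mean differential equation, on the principle that sample paths end up where typical orbits do. Benaïm and Hirsch proved this for Morse–Smale equations, and hence for generic three-color urns. We show that the principle can fail with probability one. There are a smooth four-color urn, in which every color always has positive probability, and disjoint compact sets $A$ and $B$, such that Lebesgue almost every orbit tends to $A$ while almost every sample path tends to $B$. With eight or more colors this happens on a nonempty $C^1$-open subset of the $C^2$ urn functions that are symmetric in the colors. Given $\mu_0\in(0,1]$, the examples can be chosen to work for all gains $n^{-\mu}$ with $\mu_0\le\mu\le1$. The proofs rest on a general almost sure estimate for the distance from a stochastic approximation with bounded nondegenerate noise to an invariant hypersurface.

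## 0. Introduction

Let $F:\mathbb R^m\to\mathbb R^m$ be a $C^1$ vector field. Let $\{x_n\}_{n\ge n_0}$ be a process with values in a compact set $\Delta$, adapted to a filtration $\{\mathcal F_n\}$, such that

$$x_{n+1}-x_n=\gamma_{n+1}\big(F(x_n)+U_{n+1}\big),\qquad \gamma_n=n^{-\mu},\quad 0<\mu\le 1. \tag{1}$$

We always assume that there are constants $K,b>0$ for which:

- (i) $E(U_{n+1}\mid\mathcal F_n)=0$;
- (ii) $\|U_{n+1}\|\le K$;
- (iii) $E(\langle U_{n+1},\Theta\rangle^+\mid\mathcal F_n)\ge b$ for every unit vector $\Theta$.

The *mean equation* of (1) is

$$\frac{dy}{dt}=F(y). \tag{2}$$

*Example 0.1. (Urn processes.)* Let $\Delta^m$ be the simplex of probability vectors on $m+1$ colors, with its affine span identified with $\mathbb R^m$. An *urn function* is a $C^2$ map $f:\Delta^m\to\operatorname{Int}\Delta^m$. Starting from a fixed $x_{n_0}$, put

$$x_{n+1}=(1-\gamma_{n+1})x_n+\gamma_{n+1}s_{n+1}, \tag{3}$$

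where $s_{n+1}$ is the $i$th vertex with conditional probability $f_i(x_n)$. For $\mu=1$ this is the generalized Pólya urn, with $x_n$ the color proportions among $n$ balls. Process (3) has the form (1) with $F=f-\mathrm{Id}$ and $K=\sqrt2$. By compactness, one constant $b$ serves for all $f$ with values in a given compact subset of $\operatorname{Int}\Delta^m$. We call $f$ *symmetric* if it commutes with all permutations of the colors.

Benaïm and Hirsch (1995) proved that when $F$ is Morse–Smale, the possible limits of the urn are exactly the linearly stable equilibria and cycles. These are also the limits of Lebesgue almost all solutions of (2). Their theorem covers an open dense set of three-color urns.

Later work has supported the view that noise merely discards the exceptional orbits of (2); see the survey of Pemantle (2007). Unstable equilibria are avoided under weak hypotheses (Brandière and Duflo, 1996; Raimond and Tarrès, 2023), and so are normally hyperbolic unstable sets (Benaïm, 1999). For cooperative irreducible fields, whose typical orbits converge, so do sample paths, under suitable regularity (Benaïm and Faure, 2012). It is known that the limit set of a sample path can be larger than that of any orbit (Benaïm, 1996). But we know of no earlier smooth example in which it is disjoint from the limit sets of almost all orbits.

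We show that this can happen almost surely, already with four colors. Among symmetric urns with eight or more colors it happens on an open set. So in that class no genericity assumption makes the typical orbits of (2) a reliable guide to the urn.

The cause is a general fact, Theorem 2.1. An orbit remembers how close it has come to an invariant hypersurface, whereas a sample path forgets everything below the noise level $\sqrt{\gamma_n}$.

Our examples use an attracting heteroclinic network between two saddles as a clock. The visits of an orbit to the saddles grow geometrically in length, by a large factor. Those of a sample path do not. The clock pushes a second variable toward $B$ at one saddle and toward $A$ at the other. Leaving $B$ is slow, and only an orbit makes visits long enough to do it. Leaving $A$ is fast, and an orbit avoids it only by first coming closer to $A$ than the noise allows.

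Several ingredients are known in other settings. The clock is a cycle of the type found by Armbruster, Guckenheimer and Holmes (1988), in essentially the form of Aguiar, Castro and Labouriau (2006). The geometric growth of visits is that of Bowen's example (Gaunersdorfer, 1992). Melbourne (1991) found cycles that attract most nearby orbits without being stable.

That small constant noise limits the time spent near a saddle and affects the exit direction was shown by Kifer (1981), Stone and Holmes (1990), Armbruster, Stone and Kirk (2003) and Bakhtin (2011). The picture of additive noise as a reflecting barrier in logarithmic coordinates is used in work on intermittency (Platt, Hammel and Heagy, 1994). Here we prove an almost sure form of that picture for decreasing gains, with no hypothesis on the dynamics along the hypersurface.

*Outline of contents.* §1 collects the known results we use, and §2 states the main results. The vector fields are constructed and their orbits analyzed in §3. The probabilistic arguments are in §4.

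## 1. Limit sets and unstable equilibria

After changing $F$ away from $\Delta$, we may assume that $F$ and $DF$ are bounded. Let $\Phi$ be its flow. Put $\tau_n=\gamma_1+\dots+\gamma_n$, define $n(t)$ by $\tau_{n(t)}\le t<\tau_{n(t)+1}$, and set

$$X(t)=x_{n(t)},\qquad \sigma(t)=\sqrt{\gamma_{n(t)+1}},\qquad L(t)=-\log\sigma(t).$$

Since $\tau_n\le n$ and $\mu/n\le\gamma_n$, we have for $s\le t$

$$\log t\le 2L(t)/\mu,\qquad 0\le L(t)-L(s)\le \tfrac12(t-s)+1. \tag{4}$$

A path $Y$ is an *asymptotic pseudotrajectory* of $F$ if, for every $T$,

$$\lim_{t\to\infty}\ \sup_{|h|\le T}\|Y(t+h)-\Phi_h(Y(t))\|=0.$$

Every orbit is one.

**THEOREM 1.1.** (Benaïm, 1996; Benaïm and Hirsch, 1996; see Benaïm, 1999, §§4–5.) *Almost surely $X$ is an asymptotic pseudotrajectory of $F$. The limit set of a bounded asymptotic pseudotrajectory is compact, connected and invariant, and the flow restricted to it is chain recurrent.*

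We call an equilibrium *unstable* if it is hyperbolic and has an eigenvalue with positive real part. The orbits converging to such a point form a Lebesgue null set.

**THEOREM 1.2.** (Pemantle, 1990; for $\mu\le\frac12$ see Benaïm and Hirsch, 1995, Remark 1.4.) *If $F$ is $C^2$ and $p$ is an unstable equilibrium, then $P(x_n\to p)=0$.*

We also use two standard facts about the chain recurrent set in a compact trapping region (Conley, 1978). First, it varies upper semicontinuously with the vector field. Second, it is contained in a compact invariant set $Z$ whenever some continuous function takes finitely many values on $Z$ and decreases strictly along all other orbits.

## 2. Main results

Let $V$ be a compact set. A $C^2$ function $\varphi$ is a *wall* for $F$ on $V$ if $\nabla\varphi\ne0$ on $V\cap\{\varphi=0\}$ and

$$\langle\nabla\varphi,F\rangle=g\,\varphi\quad\text{on }V$$

for a continuous function $g$, called the *rate* of $\varphi$. Along an orbit in $V$, the quantity $-\log|\varphi|$ has derivative $-g$. For a sample path we define

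$$\ell_\varphi(t)=-\log\big(|\varphi(X(t))|+\sigma(t)\big),\qquad G(s,t)=\int_s^t g(X(r))\,dr .$$

Thus $\ell_\varphi$ is bounded below and $\ell_\varphi\le L$.

**THEOREM 2.1.** *There is a constant $C_0$, depending only on $b$ and $K$, with the following property. Let $\varphi$ be a wall for $F$ on $V$, and let $0<\varepsilon<1$. Almost surely on the event that $x_n\in V$ for all large $n$, there are $C$ and $s_0$ such that for $s_0\le s\le t$:*

(a) $\ \ell_\varphi(t)\le \ell_\varphi(s)-G(s,t)+\varepsilon(t-s)+\varepsilon L(t)+C_0\log t$;

(b) $\ \displaystyle \ell_\varphi(t)\ge\min\Big\{\ell_\varphi(s)-G(s,t),\ \inf_{s\le r\le t}\big[(1-\varepsilon)L(r)-G(r,t)\big]\Big\}-\varepsilon(t-s)-C$.

For the gain of a Pólya urn the two bounds match.

**COROLLARY 2.2.** *If $\mu=1$, then almost surely on the same event,*

$$|\varphi(x_n)|+n^{-1/2}=n^{o(1)}\max_{n_0\le k\le n}\ k^{-1/2}\exp\sum_{k\le i<n}\frac{g(x_i)}{i}.$$

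The corresponding formula for an orbit has only the term $k=n_0$.

*Urn processes.* Fix $\mu_0\in(0,1]$. The urn functions below depend on $\mu_0$. Statements about process (3) hold for every $\mu\in[\mu_0,1]$ and every initial composition. "Almost every solution" refers to Lebesgue measure on initial points in $\Delta^m$.

**THEOREM 2.3.** *For every $m\ge3$ there is a $C^\infty$ urn function on $\Delta^m$ such that:*

(a) *almost every solution of (2) satisfies*
$$y_1(t)-y_2(t)\to0,\qquad \liminf_{t\to\infty}|y_3(t)-y_4(t)|\ge c;$$

(b) *almost surely process (3) satisfies*
$$x_{n,3}-x_{n,4}\to0,\qquad \liminf_{n\to\infty}|x_{n,1}-x_{n,2}|\ge c.$$

*Here $c>0$ is a constant.*

So the mean equation predicts a tie between colors 1 and 2 and none between colors 3 and 4, and the urn does the opposite. Among symmetric urns such a reversal cannot be removed by perturbation.

**THEOREM 2.4.** *Let $m\ge7$, and give the symmetric urn functions on $\Delta^m$ the $C^1$ topology. There is an open set $\mathcal O$, containing a $C^\infty$ function, such that for each $f\in\mathcal O$ there are disjoint compact invariant sets $A$ and $B$ with these properties:*

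(a) *almost every solution of (2) has its limit set in $A$;*

(b) *almost surely process (3) has its limit set in $B$.*

A *sampling rule* draws a fixed number of balls with replacement, and chooses the new color with probabilities depending only on the sample.

**COROLLARY 2.5.** *For $m\ge7$, the conclusions of Theorem 2.4 hold for some sampling rule that treats all colors alike.*

*Proof.* Take a smooth $f\in\mathcal O$. Draw $r$ balls and apply $f$ to the sample proportions. The resulting urn function is the $r$th Bernstein polynomial of $f$. It is symmetric and tends to $f$ in $C^1$ as $r\to\infty$. □

The mean equation can mislead even when its typical orbits converge to stable equilibria.

**THEOREM 2.6.** *For every $m\ge3$ there is a $C^\infty$ urn function on $\Delta^m$ with two linearly stable equilibria such that:*

(a) *almost every solution of (2) converges to one of them;*

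(b) *with positive probability, process (3) does not converge and has neither of them as a limit point.*

*Remark 2.7.* For $\mu=1$ the probability in Theorem 2.6(b) cannot be one, because every attractor captures the urn with positive probability (Benaïm and Hirsch, 1995, Theorem 2.5).

*Remark 2.8.* The set $\mathcal O$ is open only among symmetric urn functions. We make no claim about perturbations that break the symmetry, or about whether a reversal can occur for a nongeneric three-color urn.

## 3. Geometric dynamics of a heteroclinic switch

*The switch.* Fix $\kappa\ge2$, to be specified in §4, and put

$$\alpha=2\kappa+1,\quad \Lambda=4\alpha(\alpha+4),\quad \rho=2000\Lambda,\quad \beta=\rho\alpha,\quad M=16\Lambda\rho,\quad \delta=\rho^{-2}.$$

The function $\omega(s)=\frac12(\beta+\alpha)-\frac12(\beta-\alpha)s$ is positive on $[-1,1]$. The *clock* is the following flow on the unit sphere $S^2$:

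$$\dot u_1=u_1u_3\,\omega(u_3),\qquad \dot u_2=-u_2u_3\,\omega(-u_3),\qquad \dot u_3=u_2^2\,\omega(-u_3)-u_1^2\,\omega(u_3). \tag{5}$$

Let $\Gamma=\{u\in S^2:u_1u_2=0\}$. On the circle $u_2=0$, orbits descend from the north pole $u_3=1$ to the south pole. On the circle $u_1=0$ they ascend. The rates $g_1,g_2$ of $u_1,u_2$ satisfy

$$g_1+g_2=-(\beta-\alpha)u_3^2. \tag{6}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. The clock drives a point $v$ of the unit circle $S^1$ by

$$\dot v_1=k\,v_1v_2^2,\qquad \dot v_2=-k\,v_2v_1^2,\qquad k=\Lambda\chi(u_3)-\frac{1-\chi(u_3)}{M^{-1}+48v_1^2}. \tag{7}$$

We call (5) and (7) together the *switch*. The rates of $v_1,v_2$ are $h_1=kv_2^2$ and $h_2=-kv_1^2$. Direct substitution gives

$$\begin{array}{ll}
\text{everywhere:}& h_1\le\Lambda,\quad -\Lambda\le h_2\le 1/48;\\[2pt]
\text{for }u_3=1:& g_1=\alpha,\quad g_2=-\beta,\quad h_1-h_2=\Lambda,\quad h_2\le0;\\[2pt]
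\text{for }u_3=-1:& g_1=-\beta,\quad g_2=\alpha,\quad h_1\le0,\quad 48h_2-h_1/M\ge 9/10.
\end{array} \tag{8}$$

**LEMMA 3.1.** *Outside $\Gamma\times S^1$, the chain recurrent points of the switch are finitely many unstable equilibria.*

*Proof.* The clock has four equilibria off $\Gamma$, given by $u_3=0$ and $u_1^2=u_2^2=\frac12$. No other orbit remains on the equator for an interval of time. By (6), $|u_1u_2|$ therefore decreases strictly along all other orbits off $\Gamma$. So the chain recurrent set of the clock lies in the union of $\Gamma$ and these four points.

In the coordinates $(u_1^2-u_2^2,u_3)$, the linearization at each of the four points has trace $\frac12(\beta-\alpha)$ and determinant $\frac12(\beta+\alpha)^2$. They are thus hyperbolic sources. Over a source we have $k<0$, so (7) has two hyperbolic sinks, two hyperbolic sources and no other chain recurrent points. □

*Two embeddings.* A smooth vector field $E$ on $\mathbb R^m$ *carries the switch* on a compact invariant set $N$ if there are smooth functions $u_1,u_2,u_3,v_1,v_2$ near $N$ such that:

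- $(u,v)$ maps $N$ homeomorphically onto $\Gamma\times S^1$ and takes orbits in $N$ to solutions of (5) and (7);
- $u_1,u_2,v_1,v_2$ are walls on a neighborhood of $N$, with rates equal to $g_1,g_2,h_1,h_2$ on $N$.

**LEMMA 3.2.** *For $m\ge3$ there is a smooth field $E$ on $\mathbb R^m$, equal to $-y$ outside a ball, which carries the switch on a set $N$, with $v=(y_1,y_2)/\|(y_1,y_2)\|$. Its chain recurrent points outside $N$ are finitely many unstable equilibria.*

*Proof.* In cylindrical coordinates $(r,v,y_3)$ on $\mathbb R^3$, start with

$$\dot r=r(1-r^2),\qquad \dot v=0,\qquad \dot y_3=-y_3. \tag{9}$$

The origin is an unstable equilibrium. Let $D$ be the disc of radius $\frac12$ about $(1,0)$ in the $(r,y_3)$-plane. Every orbit off the axis enters the solid torus $D\times S^1$, and the field points inward on its boundary.

Remove from $S^2$ a small open disc around one source, with boundary transverse to the clock. Identify the remainder with $D$ by a diffeomorphism. The switch becomes a field on $D\times S^1$. In a thin collar of $\partial D$, both this field and (9) cross the concentric circles inward. Use the switch inside the collar, (9) outside it, and a convex interpolation within it. This creates no recurrence in the collar.

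Add $\dot y_i=-y_i$ for $i>3$. Now $\langle E(y),y\rangle<0$ for large $\|y\|$, and there we interpolate with $-y$. Lemma 3.1 gives the last assertion. □

**LEMMA 3.3.** *For $m\ge5$ write $y=(u,v,z)\in\mathbb R^3\times\mathbb R^2\times\mathbb R^{m-5}$. There is a smooth field $E$, equal to $-y$ outside a ball, such that:*

(i) *$E$ commutes with the sign change of each of $u_1,u_2,v_1,v_2$;*

(ii) *$E$ carries the switch on $N=\Gamma\times S^1\times\{0\}$;*

(iii) *the rate of $v_1$ equals $1$ on $N_0=\Gamma\times\{0\}\times\{0\}$;*

(iv) *the chain recurrent points outside $N\cup N_0$ are finitely many unstable equilibria.*

*Proof.* Formulas (5) and (7) make sense for all $u$ and $v$, and preserve $\|u\|$ and $\|v\|$. Add $(1-\|u\|^2)u$ to (5) and $(1-\|v\|^2)v$ to (7), and put $\dot z=-z$. Then $\langle E(y),y\rangle<0$ for $\|y\|\ge2$. Interpolate with $-y$ on $2\le\|y\|\le3$ by a radial cutoff.

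Properties (i)–(iii) are clear. Chain recurrent points have $z=0$ and $\|u\|,\|v\|\in\{0,1\}$. The point $u=0$ is a hyperbolic source of the $u$-equation, with $k<0$ over it, and the linearization of the $v$-equation at $v=0$ is the identity. So (iv) follows as in Lemma 3.1. □

To place this field symmetrically in the simplex we need a background flow.

**LEMMA 3.4.** *Let $O$ be the orbit of a point of $\operatorname{Int}\Delta^m$ under permutations of the colors. There is a smooth symmetric urn function $f_0$, equal to $q$ near each $q\in O$, such that $f_0-\mathrm{Id}$ is a gradient field whose equilibria outside $O$ are all unstable.*

*Proof.* For large $\lambda$ consider the symmetric function

$$\Psi(x)=\tfrac12\|x\|^2-\lambda^{-1}\log\sum_{q\in O}e^{\lambda\langle x,q\rangle}.$$

Give $q\in O$ a probability $w_q(x)$ proportional to $e^{\lambda\langle x,q\rangle}$. Then $x-\nabla\Psi(x)$ is the mean of this distribution, and so lies in the convex hull of $O$. The Hessian of $\Psi$ is $\mathrm{Id}-\lambda\,\mathrm{Cov}$, where $\mathrm{Cov}$ is its covariance matrix.

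All points of $O$ have the same norm. Hence, for a small fixed $r$, the difference $\Psi(x)-\frac12\|x\|^2+\langle x,q\rangle$ tends to zero in $C^2$ on the ball $B(q,2r)$ as $\lambda\to\infty$. Remove this difference on $B(q,r)$ by a radial cutoff. Then $q$ is the only critical point in $B(q,2r)$.

At a critical point $x$ outside these balls,

$$\operatorname{tr}\mathrm{Cov}=\sum_q w_q(x)\|q-x\|^2\ge4r^2.$$

So for large $\lambda$ the Hessian there has a negative eigenvalue.

Invariant Morse functions are dense among functions invariant under a finite group (Wasserman, 1969). Replace $\Psi$ by a $C^2$-close one, gluing in the annuli $r/2\le\|x-q\|\le r$ so that nothing changes near $O$. The critical points outside $O$ are now nondegenerate and still have a negative eigenvalue. Put $f_0=\mathrm{Id}-\nabla\Psi$. □

*Phases.* Let $E$ carry the switch on $N$. Call a $C^1$ field $F$ *compatible* if near $N$ it is tangent to the zero sets of $u_1,u_2,v_1,v_2$. These functions are then walls for $F$. We keep the names $g_i,h_i$ for their rates, which depend continuously on $F$ in the $C^1$ topology.

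**LEMMA 3.5.** *There is an arbitrarily small compact neighborhood $V$ of $N$ with the following property. Let $F$ be compatible and sufficiently $C^1$-close to $E$, and let $Y$ be an asymptotic pseudotrajectory of $F$ that eventually stays in $V$. Then $u_1u_2\to0$ along $Y$. Moreover, a final part of the time axis is divided by times $t_1<t_2<\cdots$ into alternately northern and southern phases, possibly with a last infinite phase, such that:*

(i) *$|u_2|\ge\frac12$ at the start of a northern phase, and $|u_1|\ge\frac12$ at the start of a southern phase;*

(ii) *the first line of (8) holds at all these times with error at most $\delta$;*

(iii) *the second line of (8) holds during a northern phase, and the third during a southern phase, with error at most $\delta$, except within a fixed distance $T_1$ of the ends of the phase.*

*Proof.* By (6), the integral of $g_1+g_2$ over a unit of time is at most a negative constant along all $E$-orbits in $N$. This persists for $F$-orbits in $V$. Hence $u_1u_2$ vanishes on every compact invariant subset of $V$, and in particular on the limit set of $Y$.

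Choose $\eta<\frac14$ so that the last two lines of (8) hold with error $\delta/2$ on the respective caps $N\cap\{\pm u_3\ge1-\eta\}$. The rest of $N$ lies in

$$N_\downarrow=N\cap\{u_2=0,\ |u_3|\le1-\eta\},\qquad N_\uparrow=N\cap\{u_1=0,\ |u_3|\le1-\eta\}.$$

Choose $T_1$ so that along the $E$-orbit through any point of $N_\downarrow$, the coordinate $u_3$ decreases from above $\frac34$ at time $-T_1$ to below $-\frac34$ at time $T_1$. Require the symmetric property of $N_\uparrow$.

Let $z(r)$ be a point of $N$ nearest to $Y(r)$. Take $V$ small, $F$ close to $E$, and $r$ large. Then each expression in (8), evaluated for $F$ at $Y(r)$, is within $\delta/2$ of its value for $E$ at $z(r)$. Also, on $[r-T_1,r+T_1]$, the $u$-coordinates of $Y$ are within $1/100$ of those of the $E$-orbit through $z(r)$. This gives (ii).

Let a northern phase begin when $u_3$ first reaches $\frac12$ after having been at most $-\frac12$. Define southern phases symmetrically. Suppose that $r$ lies in a northern phase. Then $z(r)$ is not in the southern cap. If $z(r)\in N_\downarrow$, the phase ends by time $r+T_1$. If $z(r)\in N_\uparrow$, it began after time $r-T_1$. This proves (iii).

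At the start $r$ of a northern phase, $u_3$ is close to $\frac12$. If $z(r)$ were in $N_\downarrow$, then $u_3$ would exceed $\frac12$ at time $r-T_1$ and stay positive until $r$, contrary to the definition of $r$. So $z(r)\in N_\uparrow$, which gives (i).

If $u_3$ never passes between the two levels at late times, the same argument shows that $z(r)$ eventually stays in one cap. We regard this as a single infinite phase, for which (i) is not required. □

We write $H_j=t_{j+1}-t_j$. By (iii), the relations (8) may be integrated over any subinterval of length $h$ of the appropriate phase, with error at most $\delta h+O(1)$. Here and below $O(1)$ is uniform in $j$, and $j$ is large.

**PROPOSITION 3.6.** *Let $F$ and $V$ be as in Lemma 3.5. If an orbit of $F$ eventually stays in $V$ with $u_1u_2v_1v_2\neq0$, then $v_1\to0$ along it.*

*Proof.* In this proof $\ell_\varphi=-\log|\varphi|$ along the orbit. No phase is infinite, since $u_1$ or $u_2$ would grow exponentially.

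At the starts of northern phases $\ell_{u_1}\to\infty$, while at their ends $\ell_{u_1}=O(1)$. The same holds for $u_2$ and southern phases. Hence $H_j\to\infty$.

If phase $j$ is northern, then $\ell_{u_2}=O(1)$ at both $t_j$ and $t_{j+2}$. If it is southern, the same holds for $\ell_{u_1}$. In either case

$$|\beta H_j-\alpha H_{j+1}|\le\delta(H_j+H_{j+1})+O(1).$$

Consequently

$$\rho/2\le H_{j+1}/H_j\le2\rho,\qquad t_j\le 4H_j/\rho+O(1).$$

Now let phase $j$ be southern. Since $h_2\ge-2\Lambda$ at all late times,

$$48\,\ell_{v_2}(t_j)\le 96\Lambda t_j+O(1)\le H_j/5 .$$

By the last relation in (8), the quantity $\ell_{v_1}/M-48\ell_{v_2}$ increases during the phase by at least $(\frac9{10}-\delta)H_j-O(1)$. Both $\ell_{v_1}$ and $\ell_{v_2}$ are bounded below, so

$$\ell_{v_1}(t_{j+1})\ge MH_j/2=8\Lambda\rho H_j .$$

During the next phase $\ell_{v_1}$ loses at most $2\Lambda H_{j+1}\le4\Lambda\rho H_j$. During the one after, it loses at most $\delta H_{j+2}+O(1)\le4H_j+O(1)$. Thus $\ell_{v_1}\ge H_j$ on $[t_{j+1},t_{j+3}]$. These intervals cover all late times. □

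## 4. Proofs of main theorems

We need to know that a martingale is unlikely to end close to zero. Estimates of this kind were obtained by Armstrong and Zeitouni (2016). We prove the weighted version that we use.

**LEMMA 4.1.** *Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le K'$ and conditional variances at least $b'^2>0$. There are $c\in(0,1)$ and $C$, depending only on $b'$ and $K'$, such that for all real constants $z,a_1,\dots,a_n$ and all positive $\epsilon\ge C\max|a_i|$,*

$$P\Big(\Big|z+\sum a_i\xi_i\Big|\le \epsilon\Big)\le C\Big(\frac{\epsilon^2}{z^2+\sum a_i^2}\Big)^{c/2}.$$

*Proof.* Put $\theta=1/(16K'^2)$ and $p=1-\theta b'^2/2$. For $R>0$ let

$$D=R+\theta z^2,\qquad W(R,z)=R^p/D .$$

If $b'^2\le s^2\le K'^2$, then

$$-\partial_RW+\tfrac12s^2\partial_z^2W=\frac{R^{p-1}}{D^2}\Big(-pD+R-\theta s^2R+\frac{4\theta^2s^2z^2R}{D}\Big)\le-(1-p)\frac WR .$$

Indeed, the bracket is at most $(1-p-\theta b'^2)R+(\frac14-p)\theta z^2\le-(1-p)D$.

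The derivatives of order at most three satisfy $|\partial_R^i\partial_z^jW|\le CWR^{-i-j/2}$. Also $W$ changes by a bounded factor when $R$ changes by at most $R/2$ and $z$ by at most $\sqrt R$. Set

$$R_i=\epsilon^2+\sum_{l>i}a_l^2,\qquad z_i=z+\sum_{l\le i}a_l\xi_l .$$

By Taylor's formula, the conditional mean of $W(R_i,z_i)/W(R_{i-1},z_{i-1})$ is at most

$$1-(1-p)\frac{a_i^2}{R_{i-1}}+C\frac{|a_i|^3}{R_{i-1}^{3/2}}.$$

This is at most $1$ when $\epsilon/\max|a_i|$ is large enough. So $W(R_i,z_i)$ is a positive supermartingale. Its initial value is at most $C(z^2+\sum a_i^2)^{p-1}$. On the event $|z_n|\le\epsilon$, its final value is at least $\epsilon^{2p-2}/(1+\theta)$. Markov's inequality gives the result with $c=2(1-p)$. □

*Proof of Theorem 2.1.* We may assume that $\varphi$ and $g$ are defined on $\mathbb R^m$ with compact support. Write $\ell=\ell_\varphi$. When $x_i\in V$,

$$\varphi(x_{i+1})=(1+\gamma_{i+1}g(x_i))\varphi(x_i)+\gamma_{i+1}\langle\nabla\varphi(x_i),U_{i+1}\rangle+O(\gamma_{i+1}^2).$$

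For large $s\le t$ put

$$\Pi(s,t)=\prod_{n(s)\le i<n(t)}(1+\gamma_{i+1}g(x_i)),\qquad S(s,t)=\sum_{n(s)\le i<n(t)}\frac{\gamma_{i+1}\langle\nabla\varphi(x_i),U_{i+1}\rangle}{\Pi(s,\tau_{i+1})}.$$

The denominators are $\mathcal F_i$-measurable, so $S(s,\cdot)$ is a martingale. Moreover,

$$\log\Pi(s,t)=G(s,t)+O\big(\sigma(s)^2(1+t-s)\big). \tag{10}$$

Constants written $C_T$ may depend on a time length $T\ge1$. If $t-s\le T$, the conditional second moment of $S(s,t)$ is at most $C_T\sigma(s)^2$. If in addition $X$ stays in $V$ on $[s,t]$, then

$$\varphi(X(t))=\Pi(s,t)\big(\varphi(X(s))+S(s,t)+R\big),\qquad |R|\le C_T\sigma(s)^2. \tag{11}$$

*Step 1. Proof of (b).* Apply the maximal Azuma–Hoeffding inequality to $S(k,\cdot)$ on $[k,k+1]$, for integers $k$. The probability of a deviation of order $\sigma(k)^{1-\varepsilon}$ is at most $2\exp(-c'\sigma(k)^{-2\varepsilon})$ for some $c'>0$. By (4) this is summable. So almost surely on our event, for large $k$ and $k\le s\le t\le k+1$,

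$$|\varphi(X(t))-\Pi(s,t)\varphi(X(s))|\le\sigma(t)^{1-\varepsilon}. \tag{12}$$

Iterating gives, for all large $s\le t$,

$$|\varphi(X(t))|\le\Pi(s,t)|\varphi(X(s))|+\sum_r\Pi(r,t)\sigma(r)^{1-\varepsilon},$$

where $r$ runs over $t$ and the integers in $(s,t)$. There are at most $t-s+2$ such $r$. Add $\sigma(t)$, bound the sum by the number of terms times the largest, and use (10). This proves (b).

Iterating (12) in the other direction gives, for large $s$ and $0\le t-s\le T$,

$$\ell(t)\le\ell(s)+\varepsilon L(t)+C_T. \tag{13}$$

*Step 2. The loss in one window.* Fix $T$ and let $s=jT$. Define

$$D_j=\big(\ell(s+T)-\ell(s)+G(s,s+T)\big)^+$$

if $X$ stays in $V$ on $[s,s+T]$, and $D_j=0$ otherwise. Let $c$ be the exponent of Lemma 4.1 for $b'=b/2$ and $K'=2K$. We claim that there is $C_1$, *independent of $T$*, such that

$$P(D_j>\lambda\mid\mathcal F_{n(s)})\le C_1e^{-c\lambda}\qquad(\lambda\ge0,\ j\ge j_0(T)). \tag{14}$$

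We may assume $\lambda\ge2$. Write $z=\varphi(X(s))$, $\sigma=\sigma(s)$ and $S=S(s,s+T)$. Since $\ell\le L$, the event $D_j>\lambda$ is empty unless

$$e^\lambda\le C_T(|z|+\sigma)/\sigma. \tag{15}$$

By (10) and (11), the event implies

$$|z+S|\le2e^{-\lambda}(|z|+\sigma)+C_T\sigma^2. \tag{16}$$

Let $Q=Q(T)$ be large. Suppose first that $|z|\ge Q\sigma$. Then (16) forces $|S|\ge|z|/2$. By Chebyshev's inequality and (15), this has conditional probability at most

$$C_T\sigma^2/z^2\le (C_T/Q)e^{-\lambda}\le e^{-\lambda}.$$

Suppose now that $|z|<Q\sigma$. By (15) we need only consider $\lambda\le\lambda_T$, for a constant $\lambda_T$. Choose $c_0>0$ such that $\|\nabla\varphi\|\ge c_0$ on $V\cap\{|\varphi|\le c_0\}$. Let $y(r)=\Phi_{r-s}(X(s))$, and define $\mathcal F_{n(s)}$-measurable weights

$$a_i=\gamma_{i+1}\max\{\|\nabla\varphi(y(\tau_i))\|,c_0\}\exp\Big(-\int_s^{\tau_i}g(y(r))\,dr\Big).$$

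We have $\max a_i\le C_T\sigma^2$. The first unit of time alone gives $\sum a_i^2\ge c_1\sigma^2$, with $c_1>0$ independent of $T$.

The $i$th term of $S$ has the form $a_i\langle\zeta_i,U_{i+1}\rangle$, with $\zeta_i$ an $\mathcal F_i$-measurable vector. Replace $\zeta_i$ by a fixed unit vector whenever $\|\zeta_i\|\notin[\frac12,2]$, and call the resulting sum $\tilde S$. Lemma 4.1 applies to $\tilde S$.

By the inequalities of Doob and Gronwall, $\sup\|X-y\|$ and $\sup|S(s,\cdot)|$ over the window tend to zero in conditional probability, uniformly as $j\to\infty$. When these are small and $X$ stays in $V$, (11) gives $|\varphi(X)|\le c_0$ throughout the window. Then all $\|\zeta_i\|$ are close to $1$, and $S=\tilde S$.

For large $j$, the right side of (16) is at most $\epsilon=3e^{-\lambda}(|z|+\sigma)$, and $\epsilon/\max a_i\to\infty$. By Lemma 4.1, the probability in (14) is at most $Ce^{-c\lambda}+o(1)$, with $C$ independent of $T$. Eventually the term $o(1)$ is below $e^{-c\lambda_T}$. This proves (14).

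*Step 3. Proof of (a).* By (14), $E(e^{cD_j/2}\mid\mathcal F_{n(jT)})\le C_2$ with $C_2$ independent of $T$. Hence for $j_0\le i<k$,

$$P\Big(\sum_{i\le j<k}D_j>\frac2c\big((k-i)\log C_2+3\log k\big)\Big)\le k^{-3}.$$

These probabilities are summable over all pairs $i<k$. Put $C_0=6/c$, and choose $T$ with $(2/c)\log C_2\le\varepsilon T$. Almost surely on our event, for all large $i<k$,

$$\ell(kT)\le\ell(iT)-G(iT,kT)+\varepsilon(k-i)T+C_0\log k .$$

For general $s\le t$, use (13) on the incomplete windows at the two ends. This adds at most $2\varepsilon L(t)+C_T\le3\varepsilon L(t)$. Replacing $\varepsilon$ by $\varepsilon/3$ gives (a). □

*Proof of Corollary 2.2.* Here $L(t)=t/2+O(1)$ and $\tau_n=\log n+O(1)$. Use (a) together with $\ell(s)\le L(s)$, and use (b) with $s=s_0$. Since $\varepsilon$ is arbitrary,

$$\ell(t)=\min_{\tau_{n_0}\le s\le t}\big(s/2-G(s,t)\big)+o(t).$$

This is the assertion. □

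The next result is the counterpart of Proposition 3.6 for sample paths. From now on

$$\kappa=2+2C_0/\mu_0.$$

Thus $\kappa$ depends only on $b$, $K$ and $\mu_0$, and not on the vector field.

**PROPOSITION 4.2.** *Let $F$ and $V$ be as in Lemma 3.5, and let $\mu\ge\mu_0$. Almost surely on the event that $x_n\in V$ for all large $n$, there are infinitely many phases and $v_2(x_n)\to0$.*

*Proof.* Apply Theorem 2.1 to the four walls with $\varepsilon=\delta$. Part (a), the bounds $-O(1)\le\ell_\varphi\le L$, and (4) show that the rate $g$ of each wall satisfies

$$\int_s^tg(X(r))\,dr\le\kappa L(t)+\delta(t-s) \tag{17}$$

for all large $s\le t$. Write $L_j=L(t_j)$.

*Step 1. Phases are short.* Apply (17) to $u_1$ in a northern phase, or to $u_2$ in a southern one. For $t$ in phase $j$ it gives $(\alpha-2\delta)(t-t_j)\le\kappa L(t)+O(1)$. Since $\alpha=2\kappa+1$, we get $t-t_j\le L(t)/2$. By (4), the phase is finite and

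$$H_j\le L_j,\qquad L_{j+1}\le2L_j. \tag{18}$$

*Step 2. Phases are not too short.* At the starts of northern phases $\ell_{u_1}\to\infty$, and at their ends $\ell_{u_1}=O(1)$. With the symmetric statement for $u_2$, Theorem 2.1(b) shows that $H_j\to\infty$.

Let phase $j$ be northern. By (b), (8) and (18),

$$\ell_{u_2}(t_{j+1})\ge\min\{(\beta-1)H_j,\tfrac34L_j\}-O(1).$$

Apply (b) again on the next phase, at whose end $\ell_{u_2}=O(1)$. This gives

$$(\alpha+1)H_{j+1}\ge\min\{(\beta-1)H_j,\tfrac34L_j\}-O(1).$$

The same holds when phase $j$ is southern. Hence $H_{j+1}\ge\min\{4H_j,L_j/(2\alpha)\}$, and by (18),

$$\frac{H_{j+1}}{L_{j+1}}\ge\min\Big\{\frac{2H_j}{L_j},\frac1{4\alpha}\Big\}.$$

So eventually $H_j\ge L_j/(4\alpha)$.

*Step 3. A northern phase makes $v_2$ small.* Let phase $j$ be northern. By (17) and (18), the integral of $h_1$ over it is at most $\alpha L_j$. By (8) and Step 2, the integral of $h_2$ is then at most

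$$\alpha L_j-\Lambda H_j+\delta H_j+O(1)\le-2L_j .$$

Over any subinterval of the phase, the integral of $h_2$ is at most $\delta L_j+O(1)$. Thus (b) gives

$$\ell_{v_2}(t_{j+1})\ge L_j/2 .$$

*Step 4. It stays small.* By (18), the next two phases have total length at most $6L_j$. Throughout them $h_2\le\frac1{48}+\delta$. So for $t\in[t_{j+1},t_{j+3}]$, (b) gives

$$\ell_{v_2}(t)\ge \tfrac12L_j-6\big(\tfrac1{48}+2\delta\big)L_j-O(1)\ge \tfrac14L_j .$$

These intervals cover all late times, and $L_j\to\infty$. □

*Proof of Theorem 2.3.* Let $p$ be the barycenter, and let $\mathcal K\subset\operatorname{Int}\Delta^m$ be a compact neighborhood of $p$. It determines $b$, hence $\kappa$, hence the field $E$ of Lemma 3.2. Use orthonormal coordinates centered at $p$, the first two being $(x_1-x_2)/\sqrt2$ and $(x_3-x_4)/\sqrt2$. For small $s>0$ put

$$F(x)=sE\big((x-p)/s\big),\qquad f=\mathrm{Id}+F. \tag{19}$$

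Since $E(y)+y$ has compact support, $f$ is uniformly within $O(s)$ of $p$. So it is an urn function with values in $\mathcal K$. The scaling does not change the rates, and $F$ carries the switch.

By Theorem 1.1 and Lemma 3.2, the limit set of an orbit or of a sample path is an unstable equilibrium or lies in $N$. The first alternative occurs for a null set of orbits and, by Theorem 1.2, with probability zero. The orbits that eventually lie in the zero set of one of the four walls also form a null set.

Propositions 3.6 and 4.2 now give $v_1\to0$ for almost every solution, and $v_2\to0$ almost surely. Since $v$ is the direction of $(x_1-x_2,\,x_3-x_4)$, and this vector does not vanish on $N$, the theorem follows. □

*Proof of Theorem 2.4.* Choose $p\in\operatorname{Int}\Delta^m$ with $p_1=p_2$, $p_3=p_4$, $p_5=p_6$, $p_7=p_8$ and no other equal coordinates. Its stabilizer is generated by four disjoint transpositions. They act as the sign changes of four orthonormal coordinates, which we name $u_1,u_2,v_1,v_2$. Name the remaining coordinates $u_3$ and $z$.

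Take $f_0$ from Lemma 3.4, for the orbit $O$ of $p$. Let $\mathcal K\subset\operatorname{Int}\Delta^m$ be a compact neighborhood of $f_0(\Delta^m)$. It determines $b$, $\kappa$ and the field $E$ of Lemma 3.3.

Near $p$ we have $f_0(x)-x=p-x$. Replace this field by (19) in a small ball around $p$, and by its images under permutations around the other points of $O$. By Lemma 3.3(i) this is consistent. For small $s$ we obtain a smooth symmetric urn function $f_*$ with values in the interior of $\mathcal K$. Its chain recurrent set is contained in the union of finitely many unstable equilibria, the copies of $N_0$, and the copies of $N$.

Let $f$ be a symmetric urn function that is $C^1$-close to $f_*$. By symmetry, $F=f-\mathrm{Id}$ is tangent to every hyperplane $x_i=x_j$, so it is compatible. By Theorem 1.1 and upper semicontinuity, the limit set of an orbit or of a sample path falls into one of three cases.

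1. It lies near one of the unstable equilibria. Being invariant, it is then the continuation of that equilibrium. This happens for a null set of orbits and with probability zero.

2. It lies near a copy of $N_0$, where the rate of $v_1$ is at least $\frac12$. For an orbit this forces $v_1=0$, so such orbits form a null set. For a sample path, Theorem 2.1(a) with small $\varepsilon$ and (4) would give $\ell_{v_1}\to-\infty$. So this case has probability zero.

3. It lies in the interior of a copy of $V$. Then Propositions 3.6 and 4.2 apply, apart from orbits in the hyperplanes $x_i=x_j$.

Let $A$ and $B$ be the unions, over all permutations, of the images of the maximal invariant subsets of $V\cap\{v_1=0\}$ and $V\cap\{v_2=0\}$ respectively. They are compact and invariant. They are disjoint because $\|v\|$ is close to $1$ on $V$. Assertions (a) and (b) follow from the three cases. □

*Proof of Theorem 2.6.* We modify the switch on $D\times S^1$ in Lemma 3.2, in the region $v_1^2<\frac12$ only.

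First replace $k$ by a smooth $\tilde k\le k$ that equals $-(M^{-1}+48v_1^2)^{-1}$ when $v_1^2\le\frac13$. A convex interpolation does this. Next, as $v_1^2$ decreases from $\frac14$ to $\frac18$, interpolate from the clock on $D$ to the planar field in (9), and use the latter when $v_1^2\le\frac18$. The field still crosses the collar inward. Let $\tilde f$ be the resulting urn function, and let $f$ be that of Theorem 2.3, with the same small $s$.

Almost every orbit of the modified field enters the solid torus and passes the collar. Compare it from then on with the unmodified orbit through the same point. As long as $v_1^2>\frac14$ along the modified orbit, the two have the same clock. Since

$$\frac{d}{dt}v_1^2=2v_1^2(1-v_1^2)\,\tilde k$$

and $\tilde k\le k$, the modified orbit has the smaller $v_1^2$. By Theorem 2.3(a), almost every modified orbit therefore reaches $v_1^2\le\frac14$. After that $v_1$ tends monotonically to $0$, and the $D$-component converges to the center of $D$. The two possible limits, with $v=(0,\pm1)$, are linearly stable. This proves (a).

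For (b) we use the comparison device of Hill, Lane and Sudderth (1980) and Benaïm and Hirsch (1995). Almost surely the process with urn function $f$ has $v_2\to0$ and infinitely many phases. In particular it eventually stays in the set where $f=\tilde f$. So there are a time $n$ and an attainable state $x$ from which, with positive probability, it behaves in this way and never leaves that set.

Every finite sequence of colors has positive probability under $\tilde f$, so $x$ is attainable at time $n$ for $\tilde f$ too. From there the two processes have the same law until they leave the set where $f=\tilde f$. Hence, with positive probability, the process with urn function $\tilde f$ has $v_2\to0$ and infinitely many phases. Such a path does not converge and approaches neither stable equilibrium. □
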